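# Combining t Single-Linkage Criteria: The Exponent for Two Clusters Is Logarithmic in t

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan, Jojic and Bilmes proposed using Queyranne's algorithm to optimize conic combinations of single-linkage and minimum description length (MDL) criteria. We determine the asymptotic cost of solving this problem exactly for two clusters. For every sufficiently large fixed $t$, combining MDL with $t$ single-linkage criteria on $n$ points requires $\Omega(n^{\log_2 t-2\log_2\log_2 t-3})$ queries to an entropy oracle, even with randomization. Under the randomized Strong Exponential Time Hypothesis, no smaller exponent is possible for the running time, even without the MDL term. Conversely, a randomized algorithm optimizes any conic combination of $t$ single-linkage criteria and a symmetric submodular function with $t^{O(1)}n^{\log_2 t+O(1)}$ operations and oracle calls. The optimal query exponent is therefore $(1+o(1))\log_2 t$.

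## 1 Introduction

A data set often comes with several distance measures and a generative model, and it is natural to cluster it using a weighted sum of the resulting criteria. The Q-Clustering paper [1] shows that Queyranne's algorithm [2, 3] finds an optimal 2-clustering for the single-linkage criterion, and also for the MDL criterion, with $O(n^3)$ evaluations. It further asserts that the criteria handled by this algorithm are closed under conic combinations.

That assertion fails on four points, as we show in Section 2. The more substantial question is whether another algorithm can deliver what was promised. With $t$ single-linkage terms, one can guess each separation among the $n-1$ edge lengths of a minimum spanning tree, merge all closer pairs, and run Queyranne's algorithm on the submodular term. This takes $O(n^{t+3})$ evaluations. Can the exponent be made independent of $t$, or must it grow linearly? We show that neither is the case. For randomized algorithms, the optimal query exponent is $\log_2 t$, up to an additive $O(\log\log t)$.

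The closest earlier work concerns *hedge cut*, also called global label min-cut. This is the special case with no submodular term in which each distance takes two values. Ghaffari, Karger and Panigrahi [4] gave a quasi-polynomial algorithm, and further algorithms appear in [5, 6]. Jaffke et al. [7] ruled out time $(nt)^{o(\log n/(\log\log n)^2)}$ under the Exponential Time Hypothesis. Such lower bounds need $t$ to grow with $n$, because two-valued instances can be solved in time $2^t\,\mathrm{poly}(n)$. They leave open an algorithm whose exponent is the same for every fixed number of criteria.

Our main construction excludes such an algorithm. It makes the same $t$ criteria take part in $\Theta(\log n)$ independent decisions. The difficulty is that a single-linkage criterion is a minimum, so keeping one pair together helps only if all closer pairs are also kept together. We therefore give each criterion two versions of all later decisions. The version with shorter distances is placed on points that lie entirely in one cluster exactly when that version has to be ignored.

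## 2 Background and Notation

Let $S$ be a set of $n$ points. A *cut* is a nonempty proper subset $X\subset S$, and it represents the 2-clustering $\{X,S\setminus X\}$. Given symmetric distances $d_1,\dots,d_t$, put
$$D_i(X)=\min_{u\in X,\ v\notin X}d_i(u,v).$$
A set function $f$ is *symmetric* if $f(X)=f(S\setminus X)$, and *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. For such an $f$, given by an oracle, we want a cut minimizing
$$J(X)=f(X)-\sum_{i=1}^t D_i(X).\tag{1}$$
Nonnegative coefficients are absorbed into $f$ and the $d_i$. In MDL clustering the points are random variables, and $f(X)$ is a positive multiple of $H(X)+H(S\setminus X)$. Up to an additive constant, this sum of entropies is the mutual information $I(X;S\setminus X)$.

Logarithms are base 2, and we write
$$\ell(t)=\log t-2\log\log t-3 .$$
We use the Exponential Time Hypothesis (ETH) and its strong form (SETH) [8] for bounded-error randomized algorithms. ETH says that, for some $\varepsilon>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. SETH says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$.

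For single linkage, [1] uses Rizzi's form of Queyranne's algorithm [3]. It orders the points by repeatedly appending the point $v$ that maximizes $J(\{v\},B)$, where $B$ is the set already ordered. It records the last point as a candidate cut, merges the last two points, and repeats.

To see that this can fail for $J(A,B)=I(A;B)-D(A,B)$, let $s_1$ and $s_2$ be independent variables of two fair bits each, and let $s_3,s_4$ be copies of $s_1,s_2$. Set $d(s_1,s_2)=d(s_3,s_4)=1$ and all other distances to 4. The cuts $\{s_1,s_3\}$, $\{s_1,s_2\}$, $\{s_1,s_4\}$ have values $-1,0,3$, and singletons have value 1. Starting from $s_1$, the points $s_2,s_3,s_4$ score $-1,-2,-4$. So $s_2$ comes second, and $s_3$ and $s_4$ are merged, which destroys the unique optimum. By symmetry, every starting point fails.

Section 3 constructs the hard distances and proves the running time lower bound. Section 4 proves the query lower bound and gives the algorithm. Section 5 compares the bounds.

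## 3 Single-Linkage: Many optimal clusterings from few criteria

In this section $f=0$, so the goal is to maximize $\sum_iD_i$. We first build a gadget of constant size, then iterate it without adding criteria, and finally encode satisfiability.

### 3.1 One level

Fix integers $p,m\ge2$. Write $|x|$ for the number of ones in $x$, and $e_j$ for the $j$th unit vector. Let
$$\Gamma=\{(x,y):x\in\{0,1\}^p,\ y\in\mathbb Z,\ 0\le y\le(m-1)|x|\}.$$
Then $|\Gamma|=2^p(1+(m-1)p/2)$, so
$$\max(2^{p+1},\,pm+1)\le|\Gamma|\le 2^p\,pm .$$
For $a\in\{0,\dots,m-1\}^p$, define $Q_a=\{(x,a\cdot x):x\in\{0,1\}^p\}\subseteq\Gamma$. Every $Q_a$ contains the origin $(0,0)$.

A *label* is a pair $i=(j,c)$ with $1\le j\le p$ and $0\le c<m$. Let $z$ be an additional point. For each label we define a graph $G_i$ on $\Gamma\cup\{z\}$. For all $x$ with $x_j=0$ and all integers $y$, join $(x,y)$ to $(x+e_j,y+c)$. Replace any endpoint outside $\Gamma$ by $z$, and discard loops.

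A set $Y\subseteq\Gamma$ *respects* $i$ if no edge of $G_i$ leaves $Y$. Equivalently,
$$(x,y)\in Y\iff(x+e_j,y+c)\in Y\qquad\text{whenever }x_j=0,\ y\in\mathbb Z.\tag{2}$$

**Lemma 1.** *A nonempty $Y\subseteq\Gamma$ respects at most $p$ labels, with equality if and only if $Y=Q_a$ for some $a$. The labels respected by $Q_a$ are $(1,a_1),\dots,(p,a_p)$.*

*Proof.* Suppose $Y$ respects $(j,c)$ and $(j,c')$ with $c\ne c'$. By (2), $Y$ contains a point $(x,y)$ with $x_j=0$. Applying (2) for $c$ and then for $c'$ gives $(x,y+c-c')\in Y$. Repeating this contradicts the finiteness of $Y$. So $Y$ respects at most one label for each $j$.

Suppose $Y$ respects $(j,a_j)$ for every $j$. By (2), $(x,y)\in Y$ if and only if $(0,y-a\cdot x)\in Y$. The origin is the only point of $\Gamma$ with $x=0$, and $Y$ is nonempty, so $Y=Q_a$. Conversely, $Q_a$ satisfies (2) for each $(j,a_j)$. □

For $i=(j,c)$, define the *switch*
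$$\Gamma_i=\{(e_j,c'):0\le c'<m,\ c'\ne c\}.$$
The only point of $Q_a$ with $x=e_j$ is $(e_j,a_j)$. Hence
$$Q_a\cap\Gamma_i=\emptyset\iff Q_a\text{ respects }i.\tag{3}$$

### 3.2 Reusing the criteria

For each label $i$ and each $b\ge0$, we define a distance $d_i^b$ on $S_b=\Gamma^b\cup\{z\}$ with integer values in $[0,R_b]$. We write $D_i^b$ for its single-linkage criterion, and represent each 2-clustering by the side that avoids $z$.

The set $S_0$ has two points, and we put $d_i^0=R_0=0$. Given level $b$, let
$$W=pmR_b+1,\qquad R_{b+1}=R_b+W.$$
Write the points of $\Gamma^{b+1}$ as $(\gamma,v)$ with $\gamma\in\Gamma$ and $v\in\Gamma^b$. The *copy of $S_b$ over $\gamma$* is $(\{\gamma\}\times\Gamma^b)\cup\{z\}$. The distance $d_i^{b+1}$ of a pair is the smallest of $R_{b+1}$ and those of the following values that apply.

- **(a)** Its $d_i^b$-distance, if the pair lies in the copy over some $\gamma\in\Gamma_i$.
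- **(b)** $R_b$, if the pair is $\{(\gamma,v),(\gamma',v)\}$ for an edge $\gamma\gamma'$ of $G_i$, or $\{(\gamma,v),z\}$ for an edge $\gamma z$ of $G_i$.
- **(c)** $W$ plus its $d_i^b$-distance, if the pair lies in the copy over the origin.

**Lemma 2.** *For every nonempty $X'\subseteq\Gamma^b$,*
$$D_i^{b+1}(Q_a\times X')=\begin{cases}W+D_i^b(X')&\text{if }Q_a\text{ respects }i,\\ D_i^b(X')&\text{otherwise.}\end{cases}$$

*Proof.* The cut $Q_a\times X'$ induces the cut $X'$ in each copy over a point of $Q_a$. It separates no pair within any other copy.

If $Q_a$ does not respect $i$, then it meets $\Gamma_i$ by (3). Rule (a) therefore contributes the minimum $D_i^b(X')\le R_b$. All values from the other rules, and the default value, are at least $R_b$.

If $Q_a$ respects $i$, then no pair of type (b) is separated. By (3), no pair of type (a) is separated either. Since $Q_a$ contains the origin, rule (c) contributes $W+D_i^b(X')\le R_{b+1}$. □

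**Lemma 3.** *The maximizers of $\sum_iD_i^b$ are exactly the $m^{pb}$ products $Q_{a^1}\times\dots\times Q_{a^b}$.*

*Proof.* For $b=0$ there is only one 2-clustering. Assume the claim for $b$, and let $X\subseteq\Gamma^{b+1}$ be nonempty. Call a label *good* if every slice $\{\gamma:(\gamma,v)\in X\}$ respects it. If $i$ is not good, rule (b) gives $D_i^{b+1}(X)\le R_b$. For every label, $D_i^{b+1}(X)\le R_b+W$.

Some slice is nonempty, so at most $p$ labels are good by Lemma 1. If fewer than $p$ are good, then
$$\sum_iD_i^{b+1}(X)\le pmR_b+(p-1)W=pW-1.$$
If $p$ labels are good, then all nonempty slices equal the same $Q_a$, so $X=Q_a\times X'$. For any set of this form, Lemma 2 gives
$$\sum_iD_i^{b+1}(X)=pW+\sum_iD_i^b(X')\ge pW.$$
This value does not depend on $a$, and the induction hypothesis finishes the proof. □

We now choose the parameters. Given $t\ge2^{13}$, let $p=\lceil\log^2t\rceil$, and let $m$ be the largest power of two with $pm\le t-1$. Then $m>(t-1)/(2p)\ge t/(4\log^2t)$. Define $\beta$ by $m^p=|\Gamma|^\beta$. We obtain
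$$\beta\ \ge\ \frac{p\log m}{p+\log t}\ \ge\ \log m-\frac{\log^2t}{p}\ \ge\ \ell(t)\ >\ 2.\tag{4}$$

**Corollary 4.** *Fix $t\ge2^{13}$. For every $n>|\Gamma|$ there are $t-1$ metrics on $n$ points, with integer distances in $[n,2n]$, for which $\sum_iD_i$ has $M\ge(n/|\Gamma|)^\beta$ optimal 2-clusterings. In all of them, the smaller cluster has the same size $r$, with $2\le r<n/2$.*

*Proof.* Take the largest $b$ with $|\Gamma|^b<n$. Pad $S_b$ to $n$ points with duplicates of $z$, at distance 0 from $z$ and from each other in every $d_i^b$. A cut separating two of these points has total separation 0, whereas the optimum is positive. So the optimal cuts are still those of Lemma 3. Their number is $M=|\Gamma|^{\beta b}\ge(n/|\Gamma|)^\beta$, and their size is $r=2^{pb}<n/2$.

The recurrence $R_{b+1}=(pm+1)R_b+1$ gives $R_b<(pm+1)^b<n$. Add $n$ to every distance between distinct points. This preserves the optimal cuts and enforces the triangle inequality. Finally, add constant metrics to bring the number of criteria to $t-1$. □

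### 3.3 A lower bound on the running time

One further criterion can test the products of Lemma 3 against a formula.

**Theorem 5.** *Consider maximizing $\sum_{i=1}^tD_i$ over 2-clusterings, given $t$ metrics with integer distances in $[n,2n]$.*

1. *Under SETH, for every fixed $t\ge2^{13}$ and $\varepsilon>0$, this cannot be done in time $O(n^{\ell(t)-\varepsilon})$.*
2. *Under ETH, it cannot be done in time $g(t)\,n^{o(\log t)}$ for any function $g$.*

*Proof.* Fix $t$, a clause width $q$, and $\delta>0$. The sparsification lemma [8, 9] rewrites a $q$-CNF on $N$ variables, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ $q$-CNFs on the same variables. In each of these, every variable occurs in at most $\Delta=\Delta(q,\delta)$ clauses. Consider one such formula.

Greedily color the variables with $q\Delta$ colors so that variables sharing a clause have different colors. Split the color classes into groups of at most $p\log m$ variables, using
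$$b\le N/(p\log m)+q\Delta$$
groups in all. Assign the variables of group $l$ to distinct binary digits of the entries of $a^l\in\{0,\dots,m-1\}^p$. Every product $Q_{a^1}\times\dots\times Q_{a^b}$ now encodes a truth assignment, and every assignment is encoded. The set $S_b$ has $n=|\Gamma|^b+1=O(2^{N/\beta})$ points.

A clause meets a set $\Lambda$ of groups, and in each $l\in\Lambda$ it depends on a single entry $a^l_{j(l)}$. Consider each tuple $(c_l)_{l\in\Lambda}$ of values of these entries that falsifies the clause. Declare *forbidden* the point of $\Gamma^b$ whose $l$th coordinate is $(e_{j(l)},c_l)$ for $l\in\Lambda$, and the origin for $l\notin\Lambda$. A product contains this point exactly when $a^l_{j(l)}=c_l$ for all $l\in\Lambda$. So a product avoids all forbidden points exactly when its assignment satisfies the formula.

Take the $t-1$ metrics of Corollary 4, and let $V$ be their optimal total separation, computed by evaluating any product. In the last metric, put the forbidden points at distance $n$ from $z$, and all other pairs at distance $n+1$. By integrality, a cut that is not a product scores at most $V-1$ on the first $t-1$ metrics. Hence the overall optimum is $V+n+1$ if and only if the formula is satisfiable.

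The instance can be built in time $n^2\mathrm{poly}(N)$. An algorithm with exponent $\sigma$, repeated to reduce its error, therefore solves $q$-SAT in time
$$2^{(\delta+\max(\sigma,2)/\beta)N}\,\mathrm{poly}(N).$$
If $\sigma<\ell(t)$, then $\max(\sigma,2)/\beta<1$ by (4). This ratio does not depend on $q$, so a small $\delta$ contradicts SETH. If $\sigma=o(\log t)$, then a large fixed $t$ and a small $\delta$ make the coefficient of $N$ arbitrarily small, contradicting ETH. □

## 4 Adding the MDL Criterion

### 4.1 An unconditional lower bound

A generative model can favor one of the optimal clusterings of Corollary 4 while revealing its preference in only one entropy value.

**Theorem 6.** *Fix $t\ge2^{13}$. Suppose a randomized algorithm minimizes (1) with probability at least $1/2$ whenever $f$ is an MDL criterion given by an entropy oracle and the $d_i$ are explicit metrics. Then it makes $\Omega(n^{\ell(t)})$ queries in the worst case. The implied constant depends on $t$.*

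*Proof.* Use the metrics of Corollary 4 and one more constant metric. Call the smaller clusters of the $M$ optimal 2-clusterings the *candidates*. For each candidate $X^*$ we construct a model.

Let $\mathbb F$ be the field with $2^n$ elements. Assign to the points of $X^*$ the vectors $e_1,\dots,e_{r-1}$ and $e_1+\dots+e_{r-1}$ of $\mathbb F^r$. Assign vectors to the other points one at a time, avoiding the span of every set of at most $r-1$ earlier vectors. This is possible because there are fewer than $2^n$ such spans, each with at most $|\mathbb F|^{r-1}$ elements. Then $X^*$ has rank $r-1$, and every other set of at most $r$ points is independent.

Let $\xi$ be uniform in $\mathbb F^r$. The variable at each point is the inner product of its vector with $\xi$. The entropy of a set is $n$ times its rank, so it equals
$$H_0(T)=n\min(|T|,r)$$
for all $T\ne X^*$, while $H(X^*)=n(r-1)$.

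Put $f(X)=(H(X)+H(S\setminus X))/(3nr)$. Since $0\le f\le2/3$ and the distances are integers, every optimal clustering for $J$ comes from a candidate. Every candidate other than $X^*$ has $f=2/3$, while $f(X^*)<2/3$. So $X^*$ gives the unique optimal clustering.

Suppose the algorithm makes at most $k$ queries. Fix its random bits, and answer up to $k$ queries using $H_0$. At most $k+1$ candidates are queried or returned. If $X^*$ is any other candidate, the run on its model is identical and fails. For uniformly random $X^*$, the success probability is thus at most $(k+1)/M$. Hence $k\ge M/2-1$, and (4) gives the bound. □

### 4.2 An algorithm with the same leading exponent

The algorithm repeatedly merges points. A merged instance again has the form (1): the distance between two groups is their smallest pairwise distance, and $f$ is evaluated on unions of groups. Merging is *safe* for a cut $X$ if no pair separated by $X$ is merged.

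We use two standard facts. First, submodular functions can be minimized in strongly polynomial time [10]. Second, a symmetric submodular $f$ has a Gomory–Hu tree, computable with polynomially many such minimizations [2, 11]. This is a tree on $S$ in which deleting any edge $uv$ gives a cut that minimizes $f$ among cuts separating $u$ from $v$. The value of that cut is the *weight* of the edge.

**Lemma 7.** *Given a symmetric submodular $f$ and $U\subseteq S$ with $|U|\ge20$, one can sample in polynomial time a forest $F$ on $S$ with the following property. For every cut $X$ with $f(X)<\min_{u\in U}f(\{u\})$,*
$$\mathbb E\big[\,|F|\cdot\mathbf 1\{X\text{ cuts no edge of }F\}\big]\ge|U|/256,$$
*where $|F|$ is the number of edges.*

*Proof.* Root a Gomory–Hu tree $T$ at a vertex $o$ such that each component of $T-o$ contains at most $|U|/2$ points of $U$. For $u\ne o$, let $A_u$ be the subtree rooted at $u$, let $C_u$ be the children of $u$, and let $\lambda_u=f(A_u)$. For $Z\subseteq C_u$, put
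$$g_u(Z)=f\Big(A_u\setminus\bigcup_{w\in Z}A_w\Big)-\lambda_u.$$
This function is submodular, with $g_u(\emptyset)=0$ and $g_u(C_u)=f(\{u\})-\lambda_u$. It is nonnegative because the displayed set separates $u$ from its parent.

The function $Z\mapsto\min_{Z'\supseteq Z}g_u(Z')$ is submodular and nondecreasing. It is at most $g_u$, with equality at $\emptyset$ and $C_u$. Its increments along any ordering of $C_u$ therefore form a vector $y_u\ge0$ whose coordinate sums satisfy
$$y_u(Z)\le g_u(Z)\ \text{ for all }Z,\qquad y_u(C_u)=g_u(C_u).$$

*Sampling.* Keep each component of $T-o$ independently with probability $1/2$. Let $B$ be the union of the kept components, and let $N=|U\cap B|$. Sort $U\cap B$ by increasing $\lambda_u$. Call the first $\lceil N/2\rceil$ points *low* and the last $\lceil N/2\rceil$ points *high*. A fair coin selects one of two rules.

- **Up.** $F$ consists of the parent edges of the high points.
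- **Down.** Each low $u$ with $g_u(C_u)>0$ independently, with probability $1/2$, adds one child edge to $F$. It chooses child $w$ with probability $y_u(w)/g_u(C_u)$.

*Analysis.* Let $e^*$ be a heaviest tree edge cut by $X$, and let $\lambda^*\le f(X)$ be its weight. Exactly one component of $T-o$ meets $e^*$, and it is dropped with probability $1/2$. Conditional on this event, $\mathbb E N\ge(|U|/2-1)/2$. Fix a set $B$ for which the event holds.

Let $Z_u$ be the set of children separated from $u$ by $X$. We claim that
$$\sum_{u\in B}g_u(Z_u)\le f(X)-\lambda^*.\tag{5}$$
Start from the clustering $\{X,S\setminus X\}$ and process the points of $B$, children before parents. Processing $u$ moves all of $A_u$ to the side $P$ that currently contains $u$. Just before this step, neither $u$ nor its children have moved, and each child's subtree lies on that child's side. So $P\cap A_u=A_u\setminus\bigcup_{w\in Z_u}A_w$, and submodularity gives
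$$f(P)-f(P\cup A_u)\ge f(P\cap A_u)-f(A_u)=g_u(Z_u).$$
The endpoints of $e^*$ never move, so the final clustering has value at least $\lambda^*$. Summing over the steps proves (5).

If every high point has $\lambda_u>\lambda^*$, then Up gives at least $N/2$ edges, none of them cut by $X$.

Otherwise every low point has $\lambda_u\le\lambda^*$, and hence $g_u(C_u)>f(X)-\lambda^*\ge0$. Put $\pi_u=y_u(Z_u)/g_u(C_u)$. By (5), the $\pi_u$ of the low points sum to at most 1. Under Down, a low point $u$ adds an uncut edge with probability $(1-\pi_u)/2$. Independently of this, with probability at least $1/2$ no other point adds a cut edge. The expectation in the lemma is then at least $(\lceil N/2\rceil-1)/4$.

In both cases, one of the two rules gives at least $(N-2)/8$. Averaging over the coin and over $B$, we get at least
$$\frac12\cdot\frac12\cdot\frac{|U|/4-5/2}{8}=\frac{|U|-10}{128}\ge\frac{|U|}{256}.\qquad\square$$

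To handle the distances, we decompose them into graphs. Let $\tau_1<\dots<\tau_k$ be the values of $d_i$ on pairs of distinct points. For $j<k$, the $j$th *threshold graph* of $d_i$ consists of the pairs at distance at most $\tau_j$, and has weight $\tau_{j+1}-\tau_j$.

A cut *crosses* a graph if it cuts one of its edges, and a graph *touches* the endpoints of its edges. By telescoping, $-\sum_iD_i(X)$ is a constant plus the total weight of the threshold graphs crossed by $X$. Contracting the edges of a graph that touches $s$ points removes at least $s/2$ points.

**Theorem 8.** *For every $t\ge1$, any symmetric distances $d_1,\dots,d_t$ and any symmetric submodular $f$, a randomized algorithm minimizes (1) with probability at least $1/2$. It uses $t^{O(1)}n^{\log t+O(1)}$ arithmetic operations and oracle calls, where the implied constants are absolute.*

*Proof.* Put $K=768$, $\alpha=\log t+3K+2$ and $\eta=K/\alpha<1/3$. We describe one trial, writing $n$ for the current number of points.

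If $n\le\alpha$, record all cuts and stop. There are at most $2^\alpha=O(t)$ of them. Otherwise record all singleton cuts, and sort the points by decreasing $f(\{v\})$. Let $U$ be the first $\lfloor\eta n\rfloor+1$ points, and let $L$ be all but the first $\lfloor\eta n\rfloor$ points. Thus $|U|>\eta n>K$ and $|L|\ge(1-\eta)n$.

Call a threshold graph *large* if it touches more than $(1-2\eta)n$ points, and *small* otherwise. Let $c(Y)$ be the total weight of the small graphs crossed by $Y$, and put $\theta=\min_{v\in L}c(\{v\})$. Perform one of the following moves, chosen uniformly.

1. Contract the forest of Lemma 7 for $U$.
2. Choose $i$ uniformly from $\{1,\dots,t\}$, and contract the first large threshold graph of $d_i$, if there is one.
3. If $\theta>0$, contract each small graph independently with probability $\min(1,w/(2\theta))$, where $w$ is its weight.

If nothing was merged, stop. Otherwise continue on the merged instance. The trial returns the best recorded cut, and takes time polynomial in $n$ and $t$.

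We prove by induction on $n\ge2$ that a trial succeeds with probability at least $n^{-\alpha}$. We may assume that $n>\alpha$ and that no singleton is optimal. Fix an optimal cut $X$, and let $\rho$ be the number of points removed by a move. A move that is safe for $X$ preserves the optimal value. It therefore suffices to show that one of the three moves satisfies
$$\mathbb E\Big[\mathbf 1\{\text{safe},\ \rho\ge1\}\Big(\frac n{n-\rho}\Big)^{\alpha}\Big]\ge3.\tag{6}$$
We have $(n/(n-\rho))^\alpha\ge e^{\alpha\rho/n}\ge\alpha\rho/n$ and $\alpha\eta=3\cdot256$. So (6) holds whenever
$$\mathbb E[\rho\,\mathbf 1\{\text{safe}\}]\ge\eta n/256.\tag{7}$$

*Case 1: $f(\{u\})>f(X)$ for all $u\in U$.* Move 1 satisfies (7) by Lemma 7.

*Case 2: $X$ does not cross some large graph.* Suppose this graph belongs to $d_i$. The threshold graphs of $d_i$ are nested, so $X$ does not cross the first large one either. With probability at least $1/t$, move 2 is safe and leaves at most $(1/2+\eta)n$ points. The left side of (6) is then at least
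$$\frac{2^\alpha}{t}(1+2\eta)^{-\alpha}\ge2^{3K+2}e^{-2K}\ge4.$$

*Case 3: neither of the above holds.* Then every $v\in L$ has $f(\{v\})\le f(X)$, and $X$ crosses every large graph. Since $J(\{v\})>J(X)$, it follows that $c(\{v\})>c(X)$. Hence $\theta>c(X)\ge0$, and move 3 is safe with probability at least $1/2$ by the union bound. This event is independent of the choices made for graphs that $X$ does not cross.

For $v\in L$, let $\kappa_v\le c(X)$ be the total weight of the small graphs that touch $v$ and are crossed by $X$. Put $\zeta_v=1-\kappa_v/\theta\in[0,1]$. Since each small graph touches at most $(1-2\eta)n$ points,
$$\sum_{v\in L}\zeta_v\ge|L|-(1-2\eta)n\ge\eta n.$$
The uncrossed small graphs touching $v$ have total weight $c(\{v\})-\kappa_v\ge\theta\zeta_v$. So one of them is contracted with probability at least $1-e^{-\zeta_v/2}\ge\zeta_v/3$. Since $\rho$ is at least half the number of points touched by contracted graphs,
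$$\mathbb E[\rho\,\mathbf 1\{\text{safe}\}]\ge\frac12\cdot\frac12\cdot\frac{\eta n}{3},$$
which gives (7).

This completes the induction. The best of $\lceil n^\alpha\rceil$ independent trials is optimal with probability at least $1-1/e$. □

## 5 Results

Table 1 lists the bounds on the exponent of $n$. Theorems 6 and 8 determine the randomized query exponent up to an additive $2\log\log t+O(1)$. Under SETH, Theorems 5 and 8 do the same for the running time of pure single-linkage sums.

| Objective | Resource | Lower bound | Upper bound | Guessing separations |
|---|---|---|---|---|
| MDL and $t$ single-linkage terms | Entropy queries | $\ell(t)$, unconditional | $\log t+O(1)$ | $t+3$ |
| $t$ single-linkage terms | Time | $\ell(t)$, under SETH | $\log t+O(1)$ | $t+O(1)$ |

Table 1: Exponents for exact 2-clustering with fixed $t$, where $\ell(t)=\log t-2\log\log t-3$. The lower bounds assume $t\ge2^{13}$.

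## 6 Conclusions

The conic combinations proposed in [1] cannot all be optimized with a number of entropy queries bounded by one power of $n$, even if the leading constant may depend on the number of criteria. For two clusters, each doubling of the number of single-linkage criteria costs, on average and asymptotically, one more factor of $n$.

These results concern large $t$. The additive constant in the exponent of Theorem 8 is large, so guessing the separations remains the better method for a handful of criteria. It remains open to close the $O(\log\log t)$ gap and to determine the exponent for more than two clusters.

## 7 Acknowledgments

Several ingredients come from earlier work. Jaffke et al. [7] use a product construction in which two choices for the same coordinate connect the whole graph, and Lemma 1 follows that idea. Hiding one dependent set in a uniform matroid is a standard oracle argument [12]. The division into large and small graphs is from [4], and independent contraction of the small ones is used in [5]. For $f=0$, an $n^{O(\log t)}$ bound is a modest adaptation of those algorithms. Choosing a criterion according to which singletons it makes too expensive is an idea from multiobjective minimum cuts [6, 13]. To our knowledge, the reuse of criteria through switches and the resulting lower bounds for fixed $t$ are new.
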